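\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{array,booktabs}
\usepackage{enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Sph}{\mathbb S}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Unif}{\operatorname{Unif}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
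\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{A Short Duality Proof That Two Random ReLU Layers\\ Separate Disjoint Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Yang proved that two independent random ReLU layers make two finite unions of closed convex cells linearly separable with high probability, provided that cells with opposite labels are at positive distance and have pointed difference cones. The cells may be unbounded, and both sufficient widths are quadratic in the Gaussian width of these cones.

We give a short proof of this theorem, including its dependence on every parameter and its conclusions about the first layer. The proof applies one approximation result twice: a random ReLU layer approximates, uniformly on the data, every sum of a linear function and an even power series with moderate coefficients. We obtain this result by minimax duality, so no readout has to be constructed. Hermite and Wick expansions, hypercontractivity, and multiplier processes are not needed. A single rational function combines the cellwise scores in all parameter ranges. The resulting bound on the second width is slightly smaller than the original one.
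\end{abstract}

\section{Introduction}

A linear classifier can only distinguish sets whose convex hulls are disjoint. A common remedy is to pass the data through a nonlinear map first, and one of the cheapest choices is a neural network whose hidden weights are drawn at random and never trained. How wide must such a network be to make two given classes linearly separable? Sufficient widths for bounded classes were found by Dirksen, Genzel, Jacques, and Stollenwerk \cite{dirksen2022} and by Ghosal, Mahankali, and Sun \cite{ghosal2022}. Those widths can be exponential in the squared Gaussian width of the data.

Liu and Yang \cite{liu2026} considered classes in $\R^d$ of the form
\begin{equation}\label{eq:classes}
S^+=\bigcup_{i=1}^{N_+}E_i^+,\qquad S^-=\bigcup_{j=1}^{N_-}E_j^-,
\end{equation}
with nonempty closed convex cells that need not be bounded. Writing $K_{ij}=\cl\cone(E_i^+-E_j^-)$, they assumed
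\begin{equation}\label{eq:assumptions}
\delta_0:=\min_{i,j}\dist(E_i^+,E_j^-)>0,\qquad K_{ij}\cap(-K_{ij})=\{0\}\quad\text{for all }i,j.
\end{equation}
Let $\omega_*$ be the largest Gaussian width of a spherical section of one of the cones $K_{ij}$. Their main theorem \cite[Theorem~2.7]{liu2026} says that two random layers with widths proportional to $1+\omega_*^2$ separate the classes with positive margin. The proportionality factors are singly exponential in the other parameters.

The difficulty lies in these factors. The first layer separates each negative cell from $S^+$, but the guaranteed margin is exponentially small. Repeating the same argument in the second layer would require a doubly exponential width. Liu and Yang avoid this by building a separating polynomial in the first-layer scores. They then write down a readout for each layer and analyze the two readouts by separate methods.

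We reprove their theorem in full, without using any of their lemmas. The paper makes three contributions.
\begin{enumerate}[label=(\arabic*),leftmargin=2.2em]
\item \textbf{One approximation result for both layers.}
By duality, a target function has a good readout unless some signed mixture of data points gives the target a large integral while its features nearly cancel. One uniform law of large numbers excludes such mixtures for all targets at once (Proposition~\ref{prop:layer}).

\item \textbf{One formula for combining the scores.}
We sum the function $(2-r/M)^{N_-}(M/r)^p$ over the cellwise scores $r$ and clear denominators. The exponent $p$ does not depend on $N_-$, which removes the case distinction in \cite{liu2026}.

\item \textbf{A slightly stronger conclusion.}
Neither $N_-$ nor the failure probability appears inside the logarithm in the exponent of our second-layer bound. The second bias radius may be any positive number not exceeding the first (Theorem~\ref{thm:second} and Remark~\ref{rem:original}).
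\end{enumerate}

Section~\ref{sec:main} states the results. Section~\ref{sec:comparison} compares the two proofs and identifies the ideas taken from earlier work, and Section~\ref{sec:conclusions} concludes. The three appendices prove the approximation result, the first-layer results, and the separation theorem, in that order.

\section{Separation by Two Random ReLU Layers}\label{sec:main}

This section fixes the model, states the approximation result, and then states the separation results.

We write $\norm\cdot$ for the Euclidean norm, $\Sph^{d-1}$ for the unit sphere of $\R^d$, and $g$ for a standard Gaussian vector of the appropriate dimension. The Gaussian width of a bounded set $A$ is $w(A)=\E\sup_{u\in A}\ip gu$. To treat unbounded sets, we lift them to a sphere. For $\sigma>0$, $x\in\R^m$, and nonempty $X\subset\R^m$, put
\[
|x|_\sigma=\sqrt{\norm x^2+\sigma^2},\qquad
U_\sigma(x)=\frac{(x,\sigma)}{|x|_\sigma}\in\Sph^m,\qquad
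w_\sigma(X)=\E\sup_{x\in X}\frac{|\ip gx|}{|x|_\sigma}.
\]
Note that $w_\sigma(X)$ is nonincreasing in $\sigma$.

\subsection{Network model and approximation by one layer}

Following \cite{dirksen2022}, a \emph{random ReLU layer} on $\R^m$ with width $n$ and bias radius $\lambda$ is the map
\[
\Phi(x)=\sqrt{2/n}\,\relu(Wx+b).
\]
Here $W\in\R^{n\times m}$ has $N(0,1)$ entries, $b\in\R^n$ has $\Unif[-\lambda,\lambda]$ entries, and all entries are independent.

Since $\relu(t)-t/2$ is even, the natural targets for one layer are sums of a linear function and an even function. Let $\mathcal F(B)$ be the set of functions on $\Sph^m$ that can be written as a finite or countable sum
\begin{equation}\label{eq:class}
f(u)=\sum_\nu\beta_\nu\prod_{l=1}^{k_\nu}\ip{q_{\nu l}}u
\qquad\text{with}\qquad
\sum_\nu|\beta_\nu|\prod_{l=1}^{k_\nu}\bigl(2\norm{q_{\nu l}}\bigr)\le B,
\end{equation}
where every degree $k_\nu\ge0$ is even or equal to $1$. Such functions satisfy $|f|\le B$.

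\begin{proposition}[Approximation by one layer]\label{prop:layer}
There is an absolute constant $C_0$ with the following property. Let $X\subset\R^m$ be nonempty, and let $\sigma>0$, $B\ge2$, and $s\ge1$. Let $\Phi$ be a random ReLU layer on $\R^m$ with
\[
\lambda\ge6\sigma\sqrt{\log B},\qquad
n\ge B^{C_0}\,\frac\lambda\sigma\,\bigl(w_\sigma(X)^2+s\bigr).
\]
Then, with probability at least $1-2e^{-s}$, for every $f\in\mathcal F(B)$ there is $c\in\R^n$ such that
\[
\norm c\le B^{14}\sqrt{\lambda/\sigma},\qquad
\sup_{x\in X}\left|\frac{\ip c{\Phi(x)}}{|x|_\sigma}-f\bigl(U_\sigma(x)\bigr)\right|\le1.
\]
\end{proposition}

Appendix~\ref{app:layer} contains the proof. We call $c$ a \emph{readout} of $f$.

\subsection{Separation of the classes}

From now on, the classes \eqref{eq:classes} satisfy \eqref{eq:assumptions}, $S=S^+\cup S^-$, and $0<\eta<1$. The geometric parameters are those of \cite{liu2026}. The number $R$ is the largest distance from the origin to a cell, and
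\[
\kappa_{\min}=\min_{i,j}\dist\bigl(0,\conv(K_{ij}\cap\Sph^{d-1})\bigr),\qquad
\omega_*=\max_{i,j}w(K_{ij}\cap\Sph^{d-1}).
\]
We have $0<\kappa_{\min}\le1$. Indeed, the convex hulls are compact, and a vanishing convex combination of unit vectors of $K_{ij}$ would put one of those vectors in $-K_{ij}$. We abbreviate
\[
L=\frac{(1+R/\delta_0)^2}{\kappa_{\min}}\ge1,\qquad
\Gamma=1+\omega_*^2+\log\frac{48N_+N_-}\eta.
\]
The network is $F=\widehat\Phi\circ\Phi$. Here $\Phi$ is a random ReLU layer on $\R^d$ with parameters $n,\lambda$, and $\widehat\Phi$ is an independent one on $\R^n$ with parameters $\widehat n,\widehat\lambda$. In the next three statements, $C_*$ is a sufficiently large absolute constant.

\begin{theorem}[The first layer]\label{thm:first}
Suppose that
\begin{equation}\label{eq:first-conditions}
\lambda\ge C_*\delta_0\sqrt{L\log(4N_+)},\qquad
n\ge\theta_1\Gamma,\qquad
\theta_1=\frac\lambda{\delta_0}\exp\{C_*L\log(4N_+)\},
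\end{equation}
and put $\vartheta=\theta_1^{-1/2}$. With probability at least $1-\eta$, there are unit vectors $a_1,\dots,a_{N_-}\in\R^n$ for which
\begin{gather}
\ip{a_j}{\Phi(y)-\Phi(x)}\ge\vartheta\norm{\Phi(y)-\Phi(x)},\label{eq:angle}\\
\vartheta\norm{x-y}\le\norm{\Phi(x)-\Phi(y)}\le\tfrac32\norm{x-y}\label{eq:bilip}
\end{gather}
hold for all $j$, all $x\in S^+$, and all $y\in E_j^-$. On this event, the cones $\cl\cone(\Phi(E_j^-)-\Phi(S^+))$ are pointed.
\end{theorem}

\begin{proposition}[Feature norms]\label{prop:norm}
The event in Theorem~\ref{thm:first} can be chosen so that, in addition,
\begin{equation}\label{eq:norm}
\tfrac18|x|_\lambda\le\norm{\Phi(x)}\le3|x|_\lambda\qquad(x\in S).
\end{equation}
\end{proposition}

Both statements are proved in Appendix~\ref{app:first}. The main result concerns the second layer.

\begin{theorem}[The second layer]\label{thm:second}
Suppose that \eqref{eq:first-conditions} holds, that $0<\widehat\lambda\le\lambda$, and that
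\begin{equation}\label{eq:second-width}
\widehat n\ge\Theta\,\Gamma,\qquad
\Theta=\exp\left\{C_*N_-L\log\frac{4N_+\lambda}{\delta_0}\right\}.
\end{equation}
Put $t=\lambda/\Theta$. With probability at least $1-\eta$, the conclusions of Theorem~\ref{thm:first} and Proposition~\ref{prop:norm} hold, and some unit vector $v\in\R^{\widehat n}$ satisfies
\[
\ip v{F(x)}\ge t\quad(x\in S^+),\qquad \ip v{F(y)}\le-t\quad(y\in S^-).
\]
\end{theorem}

Appendix~\ref{app:second} contains the proof.

\begin{remark}[Recovering the original statement]\label{rem:original}
Theorem~\ref{thm:first} and Proposition~\ref{prop:norm} are Theorem~2.5 and Proposition~2.6 of \cite{liu2026}. Theorem~2.7 there takes $\widehat\lambda=\delta_0$, which is allowed here because $\lambda\ge\delta_0$, and assumes
\[
\widehat n\ge C\theta_2(1+\omega_*^2),\qquad
\theta_2=A^{CN_-L},\qquad
A=\frac{4N_+N_-\lambda}{\delta_0}\log\frac2\eta.
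\]
Since $A\ge4\log2>2$, we have $4N_+\lambda/\delta_0\le A^2$ and $1+\log(48N_+N_-/\eta)\le2A\le A^2$. Therefore $\Theta\Gamma\le A^{2C_*N_-L+2}(1+\omega_*^2)$. The original hypothesis with $C=2C_*+2$ thus implies \eqref{eq:second-width}, so Theorem~\ref{thm:second} contains \cite[Theorem~2.7]{liu2026}.
\end{remark}

\section{Comparison of Proofs and Related Work}\label{sec:comparison}

This section separates what is new in our argument from what is borrowed.

\paragraph{The proof of Liu and Yang.}
The only earlier proof of the theorem that we know is in \cite[Appendices~A and~B]{liu2026}. We keep its geometric plan: lift the data to a sphere, separate each pair of cells by a linear form, sum smoothed ReLUs of these forms to score each negative cell, and combine the scores in an even homogeneous polynomial. Lemma~\ref{lem:geometry} and the estimates in Appendix~\ref{app:norms} are shortened versions of their arguments. The idea of discarding neurons with large biases is also taken from them. Lemma~\ref{lem:smooth} is an entire-function analogue of their gap polynomial, and both rest on Jackson's classical kernel \cite[Chapter~7]{devore1993}.

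The proofs differ in how a target becomes a readout and in how the scores are combined. These steps occupy most of the original proof. Table~\ref{tab:comparison} lists the changes.

\begin{table}[htbp]
\centering
\caption{The steps in which the two proofs differ.}
\label{tab:comparison}
\renewcommand{\arraystretch}{1.1}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{.17\linewidth}>{\raggedright\arraybackslash}p{.49\linewidth}>{\raggedright\arraybackslash}p{.27\linewidth}@{}}
\toprule
Step & Liu and Yang \cite{liu2026} & This paper\\
\midrule
First-layer readouts & Hermite coefficient functions, hypercontractivity, truncation of the coefficients, and one empirical process per target & Proposition~\ref{prop:layer}\\
\addlinespace[3pt]
Second-layer readout & Wick products and their isometry, control of a bias factor, and a multiplier inequality for unbounded polynomial coefficients & Proposition~\ref{prop:layer} again\\
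\addlinespace[3pt]
Combining the scores & Reciprocal powers in one parameter range and Chebyshev polynomials in the other & The single formula \eqref{eq:G}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Kernels, duality, and small balls.}
The usual way to approximate a function by random features is to sample an integral representation of it \cite{rahimi2008}. We use only the covariance of a Gaussian ReLU neuron, computed by Cho and Saul \cite{cho2009}. Daniely, Frostig, and Singer \cite{daniely2016} use the power series of such kernels to describe what random networks can express relative to a data distribution. Duality has been applied to random-feature approximation by Chen, Long, and Wu \cite{chen2023}. Bounding a quadratic empirical process from below by symmetrization, contraction, and a comparison of moments follows Mendelson's small-ball method \cite{mendelson2015,tropp2015}. We combine this with the fact that passing to signed convex combinations does not change a Rademacher supremum \cite{bartlett2002}.

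\paragraph{Polynomial threshold functions.}
Beigel, Reingold, and Spielman \cite{beigel1995} represented an intersection of halfspaces by adding rational functions and clearing denominators. Klivans and Servedio \cite{klivans2008} developed polynomial threshold constructions for intersections with a margin. The first case in \cite[Appendix~B.1]{liu2026} applies the rational device to $r^{-p}$, with $p$ growing logarithmically in $N_-$. Our change is the extra factor $(2-r/M)^{N_-}$. It at most doubles the degree for a given $p$, and it lets $p$ be independent of $N_-$.

\section{Conclusions}\label{sec:conclusions}

The two-layer separation theorem follows from one property of a single random layer and two explicit functions of one variable. The first layer computes sums of smoothed ReLUs. The second computes a homogeneous polynomial in those sums, and homogeneity keeps the cost of the small first-layer margin singly exponential.

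Our readouts come from a minimax theorem, whereas those of \cite{liu2026} are given by formulas; the theorem asserts only their existence. The deterministic characterization and the width lower bounds in \cite{liu2026} are separate results, and we have not revisited them.

\appendix

\section{Proof of the approximation result}\label{app:layer}

This appendix lists the standard tools, derives a uniform law of large numbers for mixtures of neurons, and proves Proposition~\ref{prop:layer}. In all appendices, $C$ denotes an absolute constant that may change between occurrences and does not depend on $C_*$.

\subsection{Standard tools}

Besides the inequalities of Hoeffding and Chernoff, we use the following facts. Throughout, $s\ge1$, and the $\epsilon_a$ are independent uniform signs, independent of all other variables.

\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item\label{F:conc}
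\emph{Gaussian concentration} \cite[Theorem~5.5]{boucheron2013}. If $\psi$ is $1$-Lipschitz, then $\E e^{t(\psi(g)-\E\psi(g))}\le e^{t^2/2}$ for real $t$. Hence $\psi(g)\le\E\psi(g)+\sqrt{2s}$ with probability at least $1-e^{-s}$, and $\norm{\psi(g)}_{L^s}\le|\E\psi(g)|+C\sqrt s$. It also follows that $w(A_1\cup\dots\cup A_l)\le\max_iw(A_i)+\sqrt{2\log l}$ for subsets $A_i$ of the unit ball.

\item\label{F:chevet}
\emph{The Chevet--Gordon inequality} \cite{gordon1985}. If $W$ is a standard Gaussian $n\times d$ matrix and $H$ lies in the unit ball of $\R^d$, then $\E\sup_{u\in H}\norm{Wu}\le\sqrt n+w(H)$.

\item\label{F:contr}
\emph{Symmetrization and contraction} \cite[Lemma~6.3 and Theorem~4.12]{ledoux1991}. For independent $\xi_a$, a class of integrable functions $h$, a bounded set $A\subset\R^n$, and a $1$-Lipschitz $\psi$ with $\psi(0)=0$,
\begin{align*}
\Bigl\|\sup_h\Bigl|\sum_a\bigl(h(\xi_a)-\E h(\xi_a)\bigr)\Bigr|\Bigr\|_{L^s}
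&\le2\Bigl\|\sup_h\Bigl|\sum_a\epsilon_ah(\xi_a)\Bigr|\Bigr\|_{L^s},\\
\Bigl\|\sup_{z\in A}\Bigl|\sum_a\epsilon_a\psi(z_a)\Bigr|\Bigr\|_{L^s}
&\le2\Bigl\|\sup_{z\in A}\Bigl|\sum_a\epsilon_az_a\Bigr|\Bigr\|_{L^s}.
\end{align*}

\item\label{F:kernel}
\emph{The arc-cosine kernel} \cite{cho2009}. For unit vectors $u,u'$ with $\ip u{u'}=t$,
\[
\E\relu(\ip gu)\relu(\ip g{u'})=\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{2\pi}.
\]

\item\label{F:minimax}
\emph{The minimax theorem} \cite{fan1953}. If $\mathcal M$ is convex, $D\subset\R^n$ is compact and convex, and $\psi\colon\mathcal M\times D\to\R$ is affine in each variable, then $\sup_{\mathcal M}\min_D\psi=\min_D\sup_{\mathcal M}\psi$.
\end{enumerate}
By continuity, every random supremum below can be restricted to a countable set and is therefore measurable.

\subsection{Mixtures of neurons}

Fix a nonempty $X\subset\R^m$ and $\sigma>0$, and let $T=U_\sigma(X)$. Let $\mathcal M$ be the convex set of finitely supported signed measures on $T$ with total variation at most $1$. For $\mu\in\mathcal M$ and $\xi\in\R^{m+1}$, define
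\[
h_\mu(\xi)=\int\relu(\ip\xi u)\,d\mu(u).
\]

\begin{lemma}[Uniform law of large numbers]\label{lem:lln}
Let $\rho,s\ge1$, and let $\xi,\xi_1,\dots,\xi_n$ be independent with law $N(0,I_m)\otimes\Unif[-\rho,\rho]$. For every $y\in\R^n$,
\begin{equation}\label{eq:linear}
\Bigl\|\sup_{u\in T}\Bigl|\sum_ay_a\ip{\xi_a}u\Bigr|\Bigr\|_{L^s}\le C\norm y\bigl(w_\sigma(X)+\rho\sqrt s\bigr).
\end{equation}
Moreover, with probability at least $1-e^{-s}$,
\begin{equation}\label{eq:lln}
\sup_{\mu\in\mathcal M}\Bigl|\frac1n\sum_a|h_\mu(\xi_a)|-\E|h_\mu(\xi)|\Bigr|
\le C\,\frac{w_\sigma(X)+\rho\sqrt s}{\sqrt n}.
\end{equation}
\end{lemma}

\begin{proof}
The first $m$ coordinates of $\sum_ay_a\xi_a$ have the law of $\norm yg$. By \ref{F:conc}, they contribute at most $\norm y(w_\sigma(X)+C\sqrt s)$ to the left side of \eqref{eq:linear}. By Hoeffding's inequality, the last coordinate has $L^s$ norm at most $C\rho\sqrt s\norm y$. This proves \eqref{eq:linear}.

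Let $Z$ be the left side of \eqref{eq:lln}. Symmetrize and then contract the absolute value, using \ref{F:contr}. Since $h_\mu$ is linear in $\mu$, it then suffices to take the supremum over point masses:
\[
\norm Z_{L^s}
\le\frac4n\Bigl\|\sup_{\mu\in\mathcal M}\Bigl|\sum_a\epsilon_ah_\mu(\xi_a)\Bigr|\Bigr\|_{L^s}
=\frac4n\Bigl\|\sup_{u\in T}\Bigl|\sum_a\epsilon_a\relu(\ip{\xi_a}u)\Bigr|\Bigr\|_{L^s}.
\]
Contract once more to remove the ReLU, and apply \eqref{eq:linear} with $y=(\epsilon_a)_a$. Markov's inequality $\Pp\{Z>e\norm Z_{L^s}\}\le e^{-s}$ gives \eqref{eq:lln}.
\end{proof}

\subsection{The duality argument}

\begin{proof}[Proof of Proposition~\ref{prop:layer}]
Call $\mu\in\mathcal M$ \emph{visible} if $\int f\,d\mu\ge1$ for some $f\in\mathcal F(B)$. We show that the features cannot nearly cancel under a visible measure, and then apply the minimax theorem. Put $\rho=6\sqrt{\log B}$, so that $1\le\rho\le B^3$ and $\rho\sigma\le\lambda$. Let $\xi$ be as in Lemma~\ref{lem:lln}, and let $g\sim N(0,I_{m+1})$.

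\paragraph{Gaussian neurons.}
Write the function in \ref{F:kernel} as $\sum_k\alpha_kt^k$. We have $\alpha_0=1/(2\pi)$ and $\alpha_1=1/4$, and the second derivative is
\[
\frac1{2\pi\sqrt{1-t^2}}=\frac1{2\pi}\sum_{l\ge0}\binom{2l}l4^{-l}t^{2l}.
\]
All $\alpha_k$ are therefore nonnegative, and the expansion is valid on $[-1,1]$. Since $k(k-1)\le2^k$, we also get $\alpha_k\ge4^{-k}/(2\pi)$ whenever $k$ is even or $k=1$. Integrating the kernel against $\mu\otimes\mu$ gives
\[
\norm{h_\mu(g)}_{L^2}^2=\sum_k\alpha_k\Bigl\|\int u^{\otimes k}\,d\mu(u)\Bigr\|^2 .
\]
For $k$ even or $k=1$, the Cauchy--Schwarz inequality now yields
\[
\Bigl|\int\prod_{l=1}^k\ip{q_l}u\,d\mu\Bigr|
=\Bigl|\Bigl\langle q_1\otimes\dots\otimes q_k,\int u^{\otimes k}\,d\mu\Bigr\rangle\Bigr|
\le\sqrt{2\pi}\,\norm{h_\mu(g)}_{L^2}\prod_{l=1}^k\bigl(2\norm{q_l}\bigr).
\]
Summing over the terms of \eqref{eq:class}, we find that $\norm{h_\mu(g)}_{L^2}\ge1/(\sqrt{2\pi}B)$ for visible $\mu$. The triangle inequality gives $\norm{h_\mu(g)}_{L^2}\le1$ and $\norm{h_\mu(g)}_{L^4}\le3^{1/4}$. By H\"older's inequality and $B\ge2$, every visible $\mu$ satisfies
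\[
\E|h_\mu(g)|\ge\frac{\norm{h_\mu(g)}_{L^2}^3}{\norm{h_\mu(g)}_{L^4}^2}\ge\frac1{28B^3}\ge B^{-8}.
\]

\paragraph{Uniform biases.}
On $[-\rho,\rho]$, the standard normal density is at most $1/2$, which is $\rho$ times the uniform density. The event $|g_{m+1}|>\rho$ has probability at most $e^{-\rho^2/2}=B^{-18}$. Using the Cauchy--Schwarz inequality on that event, we get $\E|h_\mu(g)|\le\rho\,\E|h_\mu(\xi)|+B^{-9}$. Hence
\begin{equation}\label{eq:visible}
\E|h_\mu(\xi)|\ge B^{-12}\qquad\text{for every visible }\mu.
\end{equation}

\paragraph{Finite width.}
Let $\xi_a=(W_{a,\cdot},b_a/\sigma)$ and $\Psi(u)=\sqrt{2/n}\,\bigl(\relu(\ip{\xi_a}u)\bigr)_{a=1}^n$, so that $\Psi(U_\sigma(x))=\Phi(x)/|x|_\sigma$. The size of the set $I=\{a:|b_a|\le\rho\sigma\}$ is binomial, with mean at least $n\sigma/\lambda\ge8s$. By Chernoff's inequality, $|I|\ge n\sigma/(2\lambda)$ with probability at least $1-e^{-s}$.

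Condition on such a set $I$. The rows $\xi_a$ with $a\in I$ are then independent copies of $\xi$, and we apply \eqref{eq:lln} to them. The error there is at most $CB^{3-C_0/2}$, which is at most $B^{-13}$ if $C_0$ is large. By \eqref{eq:visible}, with conditional probability at least $1-e^{-s}$, every visible $\mu$ satisfies $|I|^{-1}\sum_{a\in I}|h_\mu(\xi_a)|\ge B^{-13}$, and consequently
\begin{equation}\label{eq:no-cancel}
\Bigl\|\int\Psi\,d\mu\Bigr\|\ge\Bigl(\frac2n\sum_{a\in I}h_\mu(\xi_a)^2\Bigr)^{1/2}\ge B^{-13}\sqrt{\sigma/\lambda}.
\end{equation}

\paragraph{Minimax.}
On this event, take any $f\in\mathcal F(B)$ and put $J=B^{14}\sqrt{\lambda/\sigma}$. For every $\mu\in\mathcal M$,
\[
\min_{\norm c\le J}\int\bigl(f-\ip c\Psi\bigr)\,d\mu=\int f\,d\mu-J\Bigl\|\int\Psi\,d\mu\Bigr\|\le1.
\]
For visible $\mu$ this follows from \eqref{eq:no-cancel} and $|f|\le B$. For all other $\mu$ it follows from $\int f\,d\mu<1$. By \ref{F:minimax}, a single $c$ with $\norm c\le J$ satisfies $\int(f-\ip c\Psi)\,d\mu\le1$ for all $\mu\in\mathcal M$. Taking point masses of either sign gives $|f-\ip c\Psi|\le1$ on $T$.
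\end{proof}

\section{Proofs for the first layer}\label{app:first}

This appendix proves Theorem~\ref{thm:first} and Proposition~\ref{prop:norm}, and it produces the scores used by the second layer.

Dividing the classes and both bias vectors by $\delta_0$ divides $\Phi$ and $F$ by $\delta_0$. We therefore assume $\delta_0=1$ here and in Appendix~\ref{app:second}. We also write $\Lambda=4N_+$. Condition \eqref{eq:first-conditions} gives $\lambda\ge\sqrt L\ge1$. It also makes $L\Gamma/n$ smaller than any prescribed absolute constant once $C_*$ is large.

\subsection{Pairwise margins and a smoothed ReLU}

Let $V$ be the union of the $2N_+N_-$ sets $\pm(K_{ij}\cap\Sph^{d-1})$. It contains $(x-y)/\norm{x-y}$ whenever $x$ and $y$ lie in opposite classes.

\begin{lemma}[Geometry of the lifted cells]\label{lem:geometry}
We have $w(V)+w_1(S)\le C\sqrt{L\Gamma}$. For all $i,j$, there is $q_{ij}\in\R^{d+1}$ with $\norm{q_{ij}}\le8L$ such that
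\[
\ip{q_{ij}}{U_1(x)}\ge2\quad(x\in E_i^+),\qquad
\ip{q_{ij}}{U_1(y)}\le-2\quad(y\in E_j^-).
\]
\end{lemma}

\begin{proof}
Fix $i,j$, and choose $x^\circ\in E_i^+$ and $y^\circ\in E_j^-$ of norm at most $R$. Each $x\in S$ differs from one of these two points by a multiple of a vector in $V$, of length at most $\norm x+R\le(1+R)|x|_1$. Thus $w_1(S)\le2R+(1+R)w(V)$. The first claim follows, since $1+R\le\sqrt L$ and $w(V)\le\omega_*+\sqrt{2\log(2N_+N_-)}$ by \ref{F:conc}.

Write $\kappa=\kappa_{\min}$. Let $e$ and $e'$ be the unit vectors pointing to the points of least norm in $\conv(K_{ij}\cap\Sph^{d-1})$ and $\cl(E_i^+-E_j^-)$, respectively. Both sets are convex, so for $x\in E_i^+$ and $y\in E_j^-$,
\[
\ip e{x-y}\ge\kappa\norm{x-y},\qquad \ip{e'}{x-y}\ge1.
\]
Taking $y=y^\circ$ or $x=x^\circ$ in the first inequality gives $\ip ex\ge\kappa\norm x-2R$ and $\ip ey\le-\kappa\norm y+2R$. The second inequality provides $\tau\in\R$ with $\ip{e'}y+\frac12\le\tau\le\ip{e'}x-\frac12$ for all such $x,y$. In particular, $|\tau|\le R$. Define $q_{ij}$ by
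\[
\ip{q_{ij}}{(z,1)}=\frac2\kappa\Bigl[\ip ez+(4R+2)\bigl(\ip{e'}z-\tau\bigr)\Bigr]\qquad(z\in\R^d).
\]
This expression is at least $2(\norm z+1)\ge2|z|_1$ on $E_i^+$, and likewise at most $-2|z|_1$ on $E_j^-$. Finally, $\norm{q_{ij}}\le\frac2\kappa[1+(4R+2)(1+R)]\le8L$.
\end{proof}

The function $\sum_i\relu(\ip{q_{ij}}u)$ vanishes on $U_1(E_j^-)$ and is at least $2$ on $U_1(S^+)$. To place it in a class $\mathcal F(B)$, we smooth the ReLU.

\begin{lemma}[A smoothed ReLU]\label{lem:smooth}
For each integer $\ell\ge2$, there is an entire function $P(t)=\sum_kP_kt^k$ with $P_k=0$ for odd $k\ge3$ and
\[
\relu(t)\le P(t)\le\relu(t+2)+2^{-\ell}\quad(t\in\R),\qquad
\sum_k|P_k|y^k\le e^{4\ell y}\quad(y\ge1).
\]
\end{lemma}

\begin{proof}
Let $\zeta$ be a random variable with density $Z^{-1}(\sin t/t)^{2\ell}$. It is symmetric and integrable. We have $Z\ge2^{1-\ell}$, because $(\sin t/t)^2\ge1/2$ on $[-1,1]$. Put $P(t)=\E\relu(t+\zeta)$. Jensen's inequality gives $P\ge\relu$, and subadditivity of the ReLU gives
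\[
P(t)-\relu(t+2)\le\E\relu(\zeta-2)\le2^{\ell-1}\int_2^\infty y^{1-2\ell}\,dy\le2^{-\ell}.
\]
Next, $0\le P(0)\le3$, $P'(0)=1/2$, and $P''$ is the density of $\zeta$, which is even and entire. The Taylor coefficients of $\sin t/t$ are bounded in absolute value by those of $e^t$. For $y\ge1$ we conclude that $\sum_k|P_k|y^k\le3+y/2+2^{\ell-1}y^2e^{2\ell y}\le e^{4\ell y}$.
\end{proof}

\subsection{Norms, distances, and the width of the image}\label{app:norms}

\begin{lemma}[Size of the features]\label{lem:features}
Under \eqref{eq:first-conditions}, with probability at least $1-3e^{-\Gamma}$, we have \eqref{eq:norm}, the upper bound in \eqref{eq:bilip}, and
\begin{equation}\label{eq:image}
w_\sigma(\Phi(S))\le C\sqrt{L\Gamma}\qquad\text{for all }\sigma>0.
\end{equation}
\end{lemma}

\begin{proof}
We use three events, each of probability at least $1-e^{-\Gamma}$.

\emph{Upper bounds.} The set $H=V\cup\{x/|x|_1:x\in S\}$ lies in the unit ball, and $w(H)\le w(V)+w_1(S)$. By \ref{F:conc}, \ref{F:chevet}, and Lemma~\ref{lem:geometry}, on the first event
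\[
\sup_{u\in H}\norm{Wu}\le\sqrt n+C\sqrt{L\Gamma}\le\tfrac32\sqrt{n/2}.
\]
Since the ReLU is $1$-Lipschitz, this gives the upper bound in \eqref{eq:bilip}, as well as $\norm{\Phi(x)}\le\frac32|x|_1+\sqrt2\lambda\le3|x|_\lambda$.

\emph{Lower bound.} Apply Lemma~\ref{lem:lln} to the rows $\xi_a=(W_{a,\cdot},b_a/\lambda)$, with $X=S$, $\sigma=\lambda$, $\rho=1$, and $s=\Gamma$. Since $w_\lambda(S)\le w_1(S)$, the error in \eqref{eq:lln} is at most $1/(8\sqrt2)$ on the second event. Let $u=(u',u_0)=U_\lambda(x)$. Jensen's inequality, applied to either component of $\xi$, gives $\E\relu(\ip\xi u)\ge\max\{\norm{u'}/\sqrt{2\pi},\,u_0/4\}\ge1/(4\sqrt2)$. Taking the point mass at $u$ in \eqref{eq:lln}, we obtain
\[
\frac{\norm{\Phi(x)}}{|x|_\lambda}\ge\frac{\sqrt2}n\sum_a\relu(\ip{\xi_a}u)\ge\frac18.
\]

\emph{Width of the image.} Let $g\sim N(0,I_n)$ be independent of the layer. The lower bound just proved gives
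\[
w_\sigma(\Phi(S))
\le8\sqrt{\frac2n}\,\E_g\sup_{u\in U_\lambda(S)}\Bigl|\sum_ag_a\relu(\ip{\xi_a}u)\Bigr|
\le16\sqrt{\frac2n}\,\E_g\sup_{u\in U_\lambda(S)}\Bigl|\sum_ag_a\ip{\xi_a}u\Bigr|.
\]
The second inequality is contraction, because $g_a\relu(t)=\operatorname{sign}(g_a)\relu(|g_a|t)$. By Minkowski's inequality and \eqref{eq:linear} with $y=g$, the last expression has $L^\Gamma$ norm at most $C\sqrt{L\Gamma}$ as a function of $(W,b)$. Markov's inequality supplies the third event.
\end{proof}

\subsection{Cellwise scores}

\begin{proof}[Proof of Theorem~\ref{thm:first} and Proposition~\ref{prop:norm}]
Take $P$ from Lemma~\ref{lem:smooth} with $\ell=\lceil3\log_2\Lambda\rceil$, so that $9\Lambda N_+\le\Lambda^3\le2^\ell$. On $\Sph^d$, define
\[
f_0(u)=2,\qquad f_j(u)=4+9\Lambda\sum_{i=1}^{N_+}P(\ip{q_{ij}}u)\qquad(1\le j\le N_-).
\]
For $j\ge1$, Lemmas~\ref{lem:geometry} and~\ref{lem:smooth} give
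\[
4\le f_j\le5+10\Lambda^3L\ \text{ on }\Sph^d,\qquad
f_j\le5\ \text{ on }U_1(E_j^-),\qquad
f_j\ge4+18\Lambda\ \text{ on }U_1(S^+).
\]
The coefficient bound with $y=16L$ shows that $f_0,\dots,f_{N_-}\in\mathcal F(B)$, where $B=4+\Lambda^3e^{64\ell L}\le\Lambda^{CL}$.

By Lemma~\ref{lem:geometry} and \eqref{eq:first-conditions}, Proposition~\ref{prop:layer} applies with $X=S$, $\sigma=1$, and $s=\Gamma$. Let $\Omega$ be the intersection of its event with that of Lemma~\ref{lem:features}. Then $\Pp(\Omega)\ge1-5e^{-\Gamma}\ge1-\eta$. On $\Omega$, each $f_j$ has a readout $c_j$ with
\[
\norm{c_j}\le J:=B^{14}\sqrt\lambda\le\Lambda^{CL}\sqrt\lambda.
\]
The readout of $f_0$ satisfies
\begin{equation}\label{eq:c0}
|x|_1\le\ip{c_0}{\Phi(x)}\le3|x|_1\qquad(x\in S).
\end{equation}
Hence the \emph{scores} $r_j(x)=\ip{c_j}{\Phi(x)}/\ip{c_0}{\Phi(x)}$, $1\le j\le N_-$, lie between the values of $(f_j-1)/3$ and $f_j+1$ at $U_1(x)$. It follows that
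\begin{equation}\label{eq:scores}
1\le r_j\le\Lambda^5L\ \text{ on }S,\qquad
r_j\le6\ \text{ on }E_j^-,\qquad
r_j\ge6\Lambda\ \text{ on }S^+.
\end{equation}

By \eqref{eq:c0} and \eqref{eq:scores}, $\ip{7c_0-c_j}{\Phi(z)}$ is at least $|z|_1$ on $E_j^-$ and at most $-|z|_1$ on $S^+$. Let $a_j$ be the unit vector in the direction of $7c_0-c_j$. For large $C_*$ we have $\vartheta\le1/(12J)$, so for $x\in S^+$ and $y\in E_j^-$,
\[
\norm{\Phi(y)-\Phi(x)}\ge\ip{a_j}{\Phi(y)-\Phi(x)}\ge\frac{|x|_1+|y|_1}{8J}\ge\tfrac32\vartheta\norm{x-y}.
\]
Together with Lemma~\ref{lem:features}, this proves \eqref{eq:angle}, \eqref{eq:bilip}, and \eqref{eq:norm}. By \eqref{eq:angle}, the set $\Phi(E_j^-)-\Phi(S^+)$ lies in $\{z:\ip{a_j}z\ge\vartheta\norm z\}$. This is a closed, convex, pointed cone, which proves the last assertion of the theorem.
\end{proof}

\section{Proof for the second layer}\label{app:second}

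This appendix combines the scores into one polynomial and applies Proposition~\ref{prop:layer} to its homogenization.

\begin{proof}[Proof of Theorem~\ref{thm:second}]
Condition on a first layer in $\Omega$, and keep the readouts $c_j$, their norm bound $J$, and the scores $r_j$. Put
\[
N=N_-,\qquad p=5+\lceil\log_\Lambda L\rceil,\qquad M=\Lambda^p,\qquad k=2Np.
\]
Then $p\le6L$ and $\Lambda^5L\le M\le\Lambda^6L$. In particular, all scores lie in $[1,M]$.

\paragraph{Combining the scores.}
The function $\phi(r)=(2-r/M)^N(M/r)^p$ is decreasing on $[1,M]$, with values in $[1,2^NM^p]$. By Bernoulli's inequality,
\[
\frac{\phi(6)}{\phi(6\Lambda)}=\Lambda^p\left(\frac{2M-6}{2M-6\Lambda}\right)^N\ge M\left(1+\frac3M\right)^N\ge3N.
\]
By \eqref{eq:scores}, the sum $\sum_j\phi(r_j)$ is therefore at most $N\phi(6\Lambda)$ on $S^+$ and at least $3N\phi(6\Lambda)$ on $S^-$. Consequently,
\begin{equation}\label{eq:G}
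G(r_1,\dots,r_N)=(r_1\cdots r_N)^p\Bigl[2N\phi(6\Lambda)-\sum_{j=1}^N\phi(r_j)\Bigr]
\end{equation}
is at least $1$ on $S^+$ and at most $-1$ on $S^-$. As a function of $r_1,\dots,r_N$, it is a polynomial of degree at most $k$. The absolute values of its coefficients sum to at most $3N\cdot3^NM^p\le9^NM^p\le M^k$.

\paragraph{Homogenization.}
For $z\in\R^n$, let $Q$ be the polynomial
\[
Q(z)=\ip{c_0}z^k\,G\left(\frac{\ip{c_1}z}{\ip{c_0}z},\dots,\frac{\ip{c_N}z}{\ip{c_0}z}\right).
\]
It is a combination of products of exactly $k$ of the forms $\ip{c_j}z$, with the same coefficients as $G$. Since $k$ is even, the function $f(z,z_0)=2(4\lambda)^kQ(z)$ on $\Sph^n$ belongs to $\mathcal F(\widehat B)$, where $\widehat B=2(8\lambda MJ)^k$. The bounds on $M$, $J$, and $p$, together with $L\le\lambda^2$, give
\begin{equation}\label{eq:Bhat}
\widehat B\le(\Lambda^L\lambda)^{CNp}=(M^L\lambda^p)^{CN}\le(\Lambda\lambda)^{8CNL}.
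\end{equation}

Set $\sigma=\widehat\lambda\big/\bigl(6\sqrt{\log\widehat B}\bigr)$, so that $\sigma\le\lambda$. By \eqref{eq:norm}, we have $|\Phi(x)|_\sigma\le3|x|_\lambda+\lambda\le4\lambda|x|_1$ on $S$. By \eqref{eq:c0} and the bounds on $G$, we have $\pm Q(\Phi(x))\ge|x|_1^k$ on $S^\pm$. Homogeneity of $Q$ now gives
\begin{equation}\label{eq:target-sign}
\pm f\bigl(U_\sigma(\Phi(x))\bigr)\ge2\qquad(x\in S^\pm).
\end{equation}

\paragraph{The final readout.}
Apply Proposition~\ref{prop:layer} to $\widehat\Phi$, with $X=\Phi(S)$, $s=\Gamma$, and the above $\sigma$ and $\widehat B$. Its bias condition holds by the choice of $\sigma$, and $\widehat\lambda/\sigma\le\widehat B^3$. By \eqref{eq:image}, its width condition holds if $\widehat n\ge CL\widehat B^{C_0+3}\Gamma$. For large $C_*$, this follows from \eqref{eq:second-width} and \eqref{eq:Bhat}, and we also have $\widehat B^{16}\le\Theta/8$.

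With conditional probability at least $1-2e^{-\Gamma}$, the function $f$ therefore has a readout $c$ with $\norm c\le\widehat B^{16}\le\Theta/8$. By \eqref{eq:target-sign} and \eqref{eq:norm},
\[
\pm\ip c{F(x)}\ge|\Phi(x)|_\sigma\ge\lambda/8\qquad(x\in S^\pm).
\]
Thus $v=c/\norm c$ separates the classes with margin $\lambda/\Theta$. The total failure probability over both layers is at most $7e^{-\Gamma}\le\eta$.
\end{proof}

\end{document}
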